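# Sums of Saddle Blocks: Sharp Limits of Separable Convex-Concave Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is convex in $x$ and concave in $y$ if it is a sum of terms that each have this shape. Warin's saddle networks use terms of separable rank one. We determine what is gained by allowing any number of terms of rank $r$, on the product of two unit balls of $\mathbb R^d$.

For convex-concave functions on $\mathbb R^d\times\mathbb R^d$ whose Hessian has norm at most one, the worst-case uniform error is of order $r^{-2/d}$. The constants depend on neither $r$ nor $d$, and a single term already achieves this rate. Nonnegative combinations from an arbitrary dictionary of $2^b$ convex-concave functions leave an error of at least $c\,b^{-1/d}$ on the same class.

For strongly convex-concave functions of Hölder–Zygmund smoothness $s>2$, with fixed dimension and modulus, there is a threshold at $s=2+d/2$. The worst-case error is of order $r^{-s/(d+4-2s)}$ below the threshold and $\exp(-\Theta(\sqrt r))$ at it. Above the threshold, it vanishes from a finite rank on.

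## 1 Introduction

A learned payoff $f(x,y)$ can be passed to a convex solver for
$$\min_x\max_y f(x,y)$$
when it is convex in $x$ and concave in $y$. Convexity alone can be built into a network [1], and approximation rates for such models are studied in [14]. Imposing both shapes at once is harder, because the model must also describe the interaction between the players.

Warin [16] models this interaction by a sum of products $e(x)a(y)$, with signs chosen so that every product is convex-concave. He proves that for $d=1$ such sums approximate every continuous convex-concave function satisfying the Monge condition $\partial_{xx}\partial_{yy}f\le0$, or the opposite inequality. He remarks, without proof, that this condition cannot simply be dropped from his decomposition. His main open question is whether such factorizations capture all multivariate saddle functions and, if they do not, how large the gap is. A different architecture, based on finite games and designed for value functions in elasticity, is due to Ortiz [13].

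We study the design principle behind [16], which is to certify the shape term by term. A term may now be any convex-concave function of separable rank $r$, with no condition on its factors, and the number of terms is free. This hierarchy is analogous to the Schmidt number in quantum information [15]. A sum of such terms can have any rank, so lower bounds for low-rank approximation [5] do not apply to it. Lower bounds for superpositions usually assume control of the coefficients or of the dictionary [2, 4], and we assume neither. The closest classical obstruction is qualitative: in two or more variables, the extremal convex functions are dense [3, 7].

Our results are the following. First, for targets with bounded Hessian, we find the worst-case uniform error for all $r$ and $d$, up to absolute constants. The case $r=1$ answers Warin's question in the negative and gives the order of the gap. Second, on the same class and in fixed dimension, we find the optimal error for arbitrary finite dictionaries. Finally, for strongly convex-concave targets, we find exactly how much Hölder–Zygmund smoothness can replace the Monge condition when the rank of the terms is bounded.

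All lower bounds come from one estimate. Up to a constant, the mixed derivative of a convex-concave function has a local $L^2$ norm bounded by a *linear* functional of that function. Such a bound can be added over the terms of a sum.

The tools around this estimate are classical:

- the weak form of the Hessian determinant [6];
- trace-norm bounds for Hadamard matrices [10];
- Littlewood's mixed-norm inequality [11];
- the Rudin–Shapiro polynomials, used as in the sharpness of Bernstein's theorem on absolutely convergent Fourier series [8].

## 2 Theory: Sums of Saddle Blocks

Let $B_\rho$ be the closed Euclidean ball of radius $\rho$ about the origin of $\mathbb R^d$, and put $B=B_1$. Let $\nu$ be Lebesgue measure normalized by $\nu(B)=1$. Unless stated otherwise, integrals use $\nu$ or $\nu\otimes\nu$, and $\|\cdot\|_p$ is the $L^p$ norm on $B\times B$. Hessians are measured in operator norm.

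A *saddle function* is a continuous function that is convex in $x$ and concave in $y$. Put
$$Q(x,y)=\tfrac12(|x|^2-|y|^2),\qquad D=\partial_{x_1}\partial_{y_1}.$$
We call $f$ *$\mu$-strongly saddle* if $f-\mu Q$ is a saddle function. If $\|\nabla^2u\|\le\beta$, then $u+\beta Q$ is a saddle function.

**Definition 1.** A *block of rank $r$* is a saddle function on $B\times B$ of the form
$$\sum_{i=1}^r e_i(x)a_i(y)+H(x)+G(y)+x^\top Ay,$$
where $e_i,a_i,H,G$ are arbitrary continuous functions and $A$ is any matrix. We write $\Sigma_r$ for the convex cone of all finite sums of such blocks, and
$$E_r(f)=\inf_{g\in\Sigma_r}\|f-g\|_\infty,\qquad E_r^1(f)=\inf_{g\in\Sigma_r}\|f-g\|_1 .$$

Every saddle network and bilinear saddle network of [16] that satisfies its sign constraints lies in $\Sigma_1$, whatever its order and its convex primitives. Since $E_r^1\le E_r$, and the $L^2$ error lies between the two, lower bounds on $E_r^1$ also bound the root mean square error.

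Let $\mathcal F$ be the class of $C^2$ saddle functions on $\mathbb R^d\times\mathbb R^d$ with $\|\nabla^2f\|\le1$ everywhere.

**Theorem 1 (Dimension-free rate).** *There are absolute constants $c,C>0$ such that, for all $d,r\ge1$,*
$$c\,r^{-2/d}\le\sup_{f\in\mathcal F}E_r(f)\le C\,r^{-2/d}.$$
*The upper bound is achieved with a single block. The lower bound is achieved by a $C^\infty$, $\frac14$-strongly saddle function, which also satisfies $E_r^1(f)\ge c^d\,r^{-2/d}$.*

The proofs of the three theorems are in the appendix.

**Corollary 1.** *In every dimension, some $f\in\mathcal F$ is at uniform distance at least $c$ from all saddle networks of [16], with $c>0$ absolute. For $\varepsilon$ below an absolute constant, the least $r$ with $\sup_{\mathcal F}E_r\le\varepsilon$ lies between $(c/\varepsilon)^{d/2}$ and $(C'/\varepsilon)^{d/2}$, with $C'$ absolute.*

*Proof.* Take $r=1$ in Theorem 1 for the first claim. For the second, solve both inequalities for $r$. ∎

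Thus a fixed small accuracy requires blocks of rank exponential in $d$. The next result shows that no other small family of blocks avoids the difficulty.

**Theorem 2 (Arbitrary dictionaries).** *Let $b\ge1$, and let $\mathcal D$ be a set of at most $2^b$ saddle functions on $B\times B$. Consider all functions*
$$g=\sum_{u\in\mathcal D}\lambda_u u+H(x)+G(y)+x^\top Ay,\qquad\lambda_u\ge0,$$
*with $H$ continuous and convex and $G$ continuous and concave. Some $f\in\mathcal F$ satisfies $\|f-g\|_\infty\ge c\,b^{-1/d}$ for all such $g$, with $c>0$ absolute. Conversely, for a suitable $\mathcal D$, one dictionary element plus an affine function achieves error $C_d\,b^{-1/d}$ on all of $\mathcal F$.*

**Remark 1.** Theorem 2 covers any architecture that adds up saddle modules with $b$-bit descriptions. It also measures the strength of the Monge condition. For $d=1$, the approximant in [16] is the bilinear interpolant on a grid of step $O(1/m)$, so its error on $\mathcal F$ is $O(m^{-2})$. Splitting its convex factors into hinges writes it with $O(m^2)$ fixed products. Accuracy $\varepsilon$ therefore needs only $O(1/\varepsilon)$ dictionary elements under the Monge condition, but $2^{\Theta(1/\varepsilon)}$ without it.

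We turn to smoother targets. For $s>2$, put
$$\|f\|_{(s)}=\inf\ \sup_{k\ge0}\ 2^{ks}\sup_{\mathbb R^{2d}}|f_k| .$$
The infimum is over expansions $f=\sum_{k\ge0}f_k$ on $B\times B$ in which $f_k$ is a real $2\pi$-periodic trigonometric polynomial of degree at most $2^k$ in each variable. This is the approximation-theoretic form of the Hölder–Zygmund norm [12]. It is equivalent to the Hölder $C^s$ norm when $s$ is not an integer, and it is finite for smooth functions such as $Q$.

Let $\mathcal F^s_\mu$ be the class of $\mu$-strongly saddle functions on $B\times B$ with $\|f\|_{(s)}\le1$.

**Theorem 3 (Smoothness threshold).** *Fix $d\ge1$ and $s>2$. There are positive constants $\mu_0,t_0,t_1,c,C$, depending only on $d$ and $s$, with the following property. For $0<\mu\le\mu_0$ and $r\ge1$, put*
$$W=\sup_{f\in\mathcal F_\mu^s}E_r(f),\qquad t=\mu\,r^{(s-2)/d}.$$
*If $t\le t_0$, then $W\ge c\,r^{-s/d}$. If $t\ge t_1$, then:*

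1. *for $s<2+d/2$,* $\quad c\,(\mu^2r)^{-s/(d+4-2s)}\le W\le C\,(\mu^2r)^{-s/(d+4-2s)}$;
2. *for $s=2+d/2$,* $\quad c\,r^{-s/d}\exp(-C\mu\sqrt r)\le W\le C\,r^{-s/d}\exp(-c\mu\sqrt r)$;
3. *for $s>2+d/2$,* $\quad W=0$.

*All the lower bounds also hold with $E_r^1$ in place of $E_r$.*

Above the threshold, the least block rank that gives arbitrary accuracy on $\mathcal F_\mu^s$ is therefore of order $\mu^{-d/(s-2)}$. At and below the threshold, one function defeats every rank.

**Corollary 2.** *Let $2<s\le2+d/2$. There is a $1$-strongly saddle function $f$ with $\|f\|_{(s)}<\infty$ for which, as $r\to\infty$, both $E_r(f)$ and $E_r^1(f)$ are of order $r^{-s/(d+4-2s)}$ if $s<2+d/2$, and are $\exp(-\Theta(\sqrt r))$ if $s=2+d/2$.*

This corollary is proved together with Theorem 3.

**Remark 2.** Unconstrained approximation by one function of rank $r$ has the classical rate $r^{-s/d}$ for smoothness $s$; see [5]. Sums of blocks match this exponent at $s=2$ and improve on it for every $s>2$.

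## 3 Block Architectures

We describe the blocks used in the upper bound of Theorem 3. For $m\ge1$, let
$$\Phi_m(\theta)=\sum_{|k|<m}(1-|k|/m)\,\mathrm e^{\mathrm ik\theta}\ge0$$
be the Fejér kernel, and put $V=2\Phi_{2m}-\Phi_m$. Let $p_1,\dots,p_n$, with $n=(4m)^d$, be the points of the grid $\frac{2\pi}{4m}\{0,\dots,4m-1\}^d$. Define the features
$$V_i(x)=\prod_{k=1}^d\frac{V(x_k-p_{i,k})}{4m}.$$

The kernel $V$ has degree less than $2m$, and its Fourier coefficients equal $1$ up to order $m$. The grid average is exact for degrees less than $4m$. Hence $\sum_i|V_i|\le3^d$, and every trigonometric polynomial $u$ of degree at most $m$ in each variable satisfies
$$u(x,y)=\sum_{i,j}u(p_i,p_j)V_i(x)V_j(y).\tag{1}$$

We use Bernstein's inequality in the following form [12]. If a bounded function $\psi$ has compact spectrum contained in $\{\xi:|\xi\cdot v|\le R\}$, then $\sup|\partial_v\psi|\le R\sup|\psi|$. It follows that, for every $n\times n$ matrix $Z$ of rank at most $r$,
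$$g_Z(x,y)=\sum_{i,j}Z_{ij}V_i(x)V_j(y)+8d\,9^dm^2\Big(\max_{i,j}|Z_{ij}|\Big)Q(x,y)\tag{2}$$
is a block of rank $r$. Its shape holds for all parameter values, without a penalty.

Our approximant consists of one low-frequency block and finitely many blocks (2) at finer scales. The low-frequency block inherits its shape from the target. Each finer scale uses up part of the target's margin $\mu Q$, and the threshold $2+d/2$ is the point at which these costs become summable.

## 4 Test Functions

The benchmarks of [16] all belong to $\Sigma_1$ by construction, so they cannot reveal the gap. The two families below do. We report no experiments, since their errors are bounded below in the appendix for every choice of parameters.

### 4.1 Sign matrices

Let $n\ge1$ and $h=n^{-1/d}/32$. A maximal $4h$-separated subset of $B_{1/8}$ has at least $(32h)^{-d}=n$ points. Choose $n$ of them, $z_1,\dots,z_n$.

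Let $\phi$ be a smooth radial function with values in $[0,1]$, equal to $1$ on $B_{1/4}$ and to $0$ outside $B_{3/4}$, whose profile does not depend on $d$. Put $\phi_i(x)=\phi((x-z_i)/h)$. For $S\in\{\pm1\}^{n\times n}$, define
$$f_S(x,y)=\tfrac12Q(x,y)+\kappa h^2\sum_{i,j}S_{ij}\phi_i(x)\phi_j(y).\tag{3}$$

The summands have disjoint supports. Hence, for an absolute constant $\kappa\in(0,1]$, the second term has Hessian norm at most $1/4$. Then $f_S\in\mathcal F$, it is $\frac14$-strongly saddle, and $\|f_S\|_\infty\le1/2$.

### 4.2 Rudin–Shapiro series

Let $L$ be a power of two, depending only on $d$, with $[-\pi/L,\pi/L]^d\subset B_{1/8}$. Put $I_k=\{2^k,\dots,2^{k+1}-1\}^d$ for $k\ge0$.

The Rudin–Shapiro polynomial of length $2^k$ has coefficients $\pm1$ and modulus at most $2^{(k+1)/2}$ on the unit circle [8]. Shifting frequencies and taking tensor products gives signs $\epsilon_\xi$ such that
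$$R_k(x,y)=\sum_{\xi\in I_k}\epsilon_\xi\cos\big(L\xi\cdot(x-y)\big)\quad\text{satisfies}\quad|R_k|\le2^{(k+1)d/2}.$$

For $s>2$ and an integer $m\ge0$, define
$$F_m=C_0\,2^{-m(s-2)}Q+\sum_{k\ge m}2^{-k(s+d/2)}R_k.\tag{4}$$
By Bernstein's inequality, $F_m$ is a $C^2$ saddle function for a suitable $C_0=C_0(d,s)$. Moreover,
$$\|F_m\|_{(s)}\le C,\qquad\|F_m\|_\infty\le C\,2^{-m(s-2)},$$
where $C$ depends only on $d$ and $s$. The function in Corollary 2 is $Q+F_0$.

Table 1 gives the resulting rank requirements in the two dimensions tested in [16].

| $d$ | $\mathcal F$ | $s=3$ | $s=4$ | threshold | rank at the threshold |
|---|---|---|---|---|---|
| 1 | $\varepsilon^{-1/2}$ | bounded | bounded | $s=5/2$ | $\log^2(1/\varepsilon)$ |
| 5 | $\varepsilon^{-5/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/4}$ | $s=9/2$ | $\log^2(1/\varepsilon)$ |

*Table 1. Order of the least block rank for worst-case accuracy $\varepsilon\to0$, with $\mu\le\mu_0$ fixed.*

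## 5 Conclusion and perspectives

Certifying the saddle shape term by term has a precise cost. When only the Hessian is bounded, an unlimited number of terms improves the worst-case error by at most a constant factor over a single term. For strongly saddle targets, extra smoothness makes summation useful, and beyond $2+d/2$ derivatives blocks of bounded rank reach any accuracy.

Some questions remain. We do not determine the sharp uniform rate for merely Lipschitz targets, nor a matching upper bound in Theorem 3 for $t<t_1$. Our constants for the $L^1$ error deteriorate with $d$. Theorems 1 and 3 also place no restriction on architectures whose shape comes from an inner optimization, such as [13].

## References

[1] B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

[2] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

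[3] E. M. Bronshtein. Extremal convex functions. *Siberian Math. J.* 19, 1978.

[4] D. Elbrächter, P. Petersen. Compositional approximation can strictly outperform superpositional approximation. arXiv:2606.08727, 2026.

[5] M. Griebel, H. Harbrecht. Approximation of bi-variate functions: singular value decomposition versus sparse grids. *IMA J. Numer. Anal.* 34, 2014.

[6] T. Iwaniec. On the concept of the weak Jacobian and Hessian. *Papers on Analysis*, Rep. Univ. Jyväskylä 83, 2001.

[7] S. Johansen. The extremal convex functions. *Math. Scand.* 34, 1974.

[8] Y. Katznelson. *An Introduction to Harmonic Analysis*, 3rd ed., Chapter I. Cambridge University Press, 2004.

[9] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[10] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. *Combinatorica* 27, 2007.

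[11] J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.* 1, 1930.

[12] S. M. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

[13] M. Ortiz. Minmax neural-network architectures for data-to-solution value maps in nonlinear elasticity with generalized loads and variable Dirichlet data. arXiv:2606.14610, 2026.

[14] Y. Park, Y. Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325, 2026.

[15] B. M. Terhal, P. Horodecki. Schmidt number for density matrices. *Phys. Rev. A* 61, 2000.

[16] X. Warin. Saddle networks: structure-preserving architectures for convex-concave functions. arXiv:2605.28894, 2026.

## A Appendix: Proofs

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ denote the Frobenius inner product and norm. The trace norm of a matrix of rank at most $r$ is at most $\sqrt r$ times its Frobenius norm.

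### A.1 Mixed derivative lemma

Let $U$ be the interior of $B_{1/4}$.

**Lemma 1.** *There is an absolute constant $K\ge1$ with the following property. Let $g=g_1+\dots+g_N$, where each $g_l$ is a saddle function on $B\times B$. Then the distributions $Dg_l$ belong to $L^2(U\times U)$, and there are constants $c_l$ such that*
$$\sum_{l=1}^N\|Dg_l-c_l\|_{L^2(U\times U)}\le K^d\,\|g\|_1 .$$

*Proof.* We use the linear functional
$$\Lambda(w)=\int_Bw(x,0)\,d\nu(x)-\int_Bw(0,y)\,d\nu(y).$$

**Step 1: pointwise bounds.** Let $u$ be continuous and convex on $B$, and let $|x|\le1/2$. By Jensen's inequality on $x+B_{1/2}$, we have $u(x)\le2^d\int|u|$. Averaging
$$u(x)\ge2u(x+z/2)-u(x+z)$$
over $z\in B_{1/2}$ gives $u(x)\ge-(2\cdot4^d+2^d)\int|u|$. Thus $|u(x)|\le3\cdot4^d\int|u|$, and the same holds for concave $u$. Applying this in each variable, every saddle function $w$ satisfies
$$\sup_{B_{1/2}\times B_{1/2}}|w|\le9\cdot16^d\|w\|_1,\qquad|\Lambda(w)|\le6\cdot4^d\|w\|_1.\tag{5}$$

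**Step 2: removing the biaffine part.** Let $\Pi$ be the orthogonal projection of $L^2(B)$ onto the affine functions. Its kernel is $1+(d+2)\,x\cdot x'$, so its norm on $L^1(B)$ is at most $d+3$.

If $u$ is convex and $\alpha$ is an affine function supporting it at $0$, then $\int|u-\alpha|=\int u-u(0)$. Since $u-\Pi u=(I-\Pi)(u-\alpha)$, we get
$$\int|u-\Pi u|\le(d+4)\Big(\int u-u(0)\Big).$$
Applying this to the sections of $g_l$ gives
$$\|(I-\Pi_x)g_l\|_1\le(d+4)\Big(\iint g_l-\int g_l(0,\cdot)\Big),$$
$$\|(I-\Pi_y)g_l\|_1\le(d+4)\Big(\int g_l(\cdot,0)-\iint g_l\Big).$$
The two brackets are nonnegative, and their sum is $\Lambda(g_l)$. Put
$$w_l=g_l-\Pi_x\Pi_yg_l=(I-\Pi_x)g_l+\Pi_x(I-\Pi_y)g_l .$$
Then
$$\|w_l\|_1\le(d+4)^2\Lambda(g_l).\tag{6}$$
The function $\Pi_x\Pi_yg_l$ is affine in $x$ and affine in $y$. Hence $w_l$ is a saddle function, and $Dw_l=Dg_l-c_l$ for a constant $c_l$.

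**Step 3: the determinant identity.** Let $\rho=9\cdot16^d\|w_l\|_1$. Let $w$ be a mollification of $w_l$ by a nonnegative kernel of radius less than $1/12$. By (5), $w$ is a smooth saddle function bounded by $\rho$ on $B_{5/12}\times B_{5/12}$.

In this step, the subscripts $x$ and $y$ denote derivatives in $x_1$ and $y_1$. Convexity and concavity give $|w_x|,|w_y|\le24\rho$ on $B_{1/3}\times B_{1/3}$. They also give $w_{xx}w_{yy}\le0$, so
$$w_{xy}^2\le w_{xy}^2-w_{xx}w_{yy}=\tfrac12(w_x^2)_{yy}+\tfrac12(w_y^2)_{xx}-(w_xw_y)_{xy}.$$

Take a smooth cutoff $\eta=\zeta(|x|)\zeta(|y|)\ge0$, equal to $1$ on $U\times U$ and supported in $B_{1/3}\times B_{1/3}$. Its second partial derivatives are bounded by an absolute constant. Integrating by parts twice,
$$\iint\eta\,w_{xy}^2\le\iint\Big(\tfrac12\eta_{yy}w_x^2+\tfrac12\eta_{xx}w_y^2-\eta_{xy}w_xw_y\Big)\le C^2\rho^2,$$
with $C$ absolute. Letting the mollification radius tend to zero gives $\|Dw_l\|_{L^2(U\times U)}\le C\rho$.

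**Step 4: summation.** By Step 3 and (6),
$$\|Dg_l-c_l\|_{L^2(U\times U)}\le9C\cdot16^d(d+4)^2\Lambda(g_l).$$
Finally, $\sum_l\Lambda(g_l)=\Lambda(g)\le6\cdot4^d\|g\|_1$ by (5). ∎

### A.2 Lower bounds in Theorems 1 and 2

We use the functions $f_S$ of (3). The integer $n$ and the matrix $S$ are chosen in the last two steps.

**Step 1: measurements.** Let $\omega_i$ be a smooth probability density with respect to $\nu$, supported in $z_i+B_{h/4}$ and bounded by $(8/h)^d=256^dn$. With $\mathbf e$ the first coordinate vector, put
$$\tau_i(x)=\frac12\int_0^h\big(\omega_i(x-v\mathbf e)-\omega_i(x+v\mathbf e)\big)\,dv,$$
$$\theta_i=\partial_1\tau_i=\omega_i-\tfrac12\omega_i(\cdot-h\mathbf e)-\tfrac12\omega_i(\cdot+h\mathbf e).$$
For different $i$, these functions have disjoint supports, all inside $U$. Each $\theta_i$ annihilates affine functions, and
$$\int\tau_i=0,\quad\int\tau_i^2\le256^dnh^2,\quad\int|\theta_i|\le2,\quad|\theta_i|\le256^dn,\quad\int\theta_i\phi_j=\delta_{ij}.$$

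Define the $n\times n$ matrix
$$M(u)_{ij}=\iint u(x,y)\,\theta_i(x)\theta_j(y).$$
The map $M$ annihilates functions of $x$ alone, functions of $y$ alone, and bilinear functions. Thus it sends blocks of rank $r$ to matrices of rank at most $r$. Also $M(f_S)=\kappa h^2S$, and
$$|\langle S,M(u)\rangle|\le n^2\min\big(4\|u\|_\infty,\ 256^{2d}\|u\|_1\big).\tag{7}$$

**Step 2: sums of saddle functions.** Let $g=\sum_lg_l$ be as in Lemma 1. Then
$$M(g_l)_{ij}=\iint(Dg_l-c_l)\,\tau_i(x)\tau_j(y).$$
The products $\tau_i(x)\tau_j(y)$ are orthogonal, with $L^2$ norms at most $256^dnh^2$. Bessel's inequality and Lemma 1 give, with $K_1=256K$,
$$\sum_l\|M(g_l)\|_F\le K_1^d\,nh^2\,\|g\|_1.\tag{8}$$

**Step 3: a separation criterion.** Suppose that every admissible summand $u$ satisfies
$$\langle S,M(u)\rangle\le\Theta\,\|M(u)\|_F,\qquad\text{where }\ \Theta K_1^d\le\kappa n/2.\tag{9}$$
Let $g$ be a sum of admissible summands. If $\|g\|_1>1$, then $\|f_S-g\|_1>1/2$. Otherwise, (8) and (9) give $\langle S,M(g)\rangle\le\kappa h^2n^2/2$, whereas $\langle S,M(f_S)\rangle=\kappa h^2n^2$. Using (7), we find in both cases
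$$\|f_S-g\|_\infty\ge\frac{\kappa h^2}8,\qquad\|f_S-g\|_1\ge\frac{\kappa h^2}{2\cdot256^{2d}}.\tag{10}$$

**Step 4: blocks of rank $r$.** Let $n$ be the least power of two with $n\ge4\kappa^{-2}K_1^{2d}r$, and let $S$ be a Hadamard matrix of order $n$. Its operator norm is $\sqrt n$. By trace duality, (9) holds for all blocks of rank $r$ with $\Theta=\sqrt{nr}$. Since $n\le8\kappa^{-2}K_1^{2d}r$,
$$h^2=2^{-10}n^{-2/d}\ge2^{-10}(8\kappa^{-2})^{-2}K_1^{-4}\,r^{-2/d}.$$
With (10), this proves both lower bounds of Theorem 1.

**Step 5: dictionaries.** Let $n=\lceil4\kappa^{-1}K_1^d\sqrt b\,\rceil$, and draw $S$ uniformly at random. For a fixed $u\in\mathcal D$, Hoeffding's inequality shows that
$$\langle S,M(u)\rangle>2\sqrt b\,\|M(u)\|_F$$
has probability at most $\mathrm e^{-2b}$. Since $2^b\mathrm e^{-2b}<1$, some $S$ satisfies (9) with $\Theta=2\sqrt b$ for all $u\in\mathcal D$.

Condition (9) then holds for their nonnegative multiples. It also holds for the saddle function $H(x)+G(y)+x^\top Ay$, which $M$ annihilates. As in Step 4, $h^2\ge c\,b^{-1/d}$ with $c$ absolute, and (10) gives the lower bound of Theorem 2. ∎

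### A.3 Upper bounds in Theorems 1 and 2

Let $f\in\mathcal F$. If $r<30^d$, the affine Taylor polynomial of $f$ at the origin has error at most $1\le900\,r^{-2/d}$. Assume now that $r\ge30^d$, and put
$$h=30\,r^{-1/d}\le1,\qquad R=d/h.$$

**Step 1: smoothing in $x$.** Fix an even Schwartz probability density on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$, and let $\varsigma$ be its variance. Let $T\in\mathbb R^d$ have independent coordinates with this density, and put
$$u(x,y)=\mathbb E\,f\big(x-hT/\sqrt d,\ y\big).$$
Then $u$ is a saddle function, and $|u-f|\le\varsigma h^2/2$ because $T$ is centered.

For a unit vector $w\in\mathbb R^{2d}$, the function $\partial_w^2u(\cdot,y)$ is bounded by $1$. Its spectrum lies in the cube $[-\sqrt d/h,\sqrt d/h]^d$, hence in $B_R$. By Bernstein's inequality, its $j$-th derivative in any unit direction of $\mathbb R^d$ is bounded by $R^j$.

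**Step 2: truncation.** Let $m=\lceil\mathrm e^2R\rceil+1$ and
$$p(x,y)=\sum_{|\alpha|\le m}\frac{x^\alpha}{\alpha!}\,\partial_x^\alpha u(0,y).$$
For unit $w\in\mathbb R^d\times\{0\}$, the function $\partial_w^2p$ is the Taylor polynomial in $x$ of $\partial_w^2u$ of degree $m-2$. For unit $w\in\{0\}\times\mathbb R^d$, it is the Taylor polynomial of degree $m$.

On $B\times B$, the two remainders are at most $R^{m-1}/(m-1)!$ and $R^{m+1}/(m+1)!$, and $|u-p|\le R^{m-1}/(m+1)!$. All three quantities are at most $h^2$, because for $j\ge\mathrm e^2R$,
$$R^j/j!\le(\mathrm eR/j)^j\le\mathrm e^{-j}\le\mathrm e^{-7/h}\le h^2.$$

**Step 3: conclusion.** It follows that $p+h^2Q$ is a saddle function on $B\times B$, within $(\varsigma+3)h^2/2$ of $f$. The number of products in $p$ is
$$\binom{m+d}d\le\Big(\frac{\mathrm e(m+d)}d\Big)^d\le(30/h)^d=r.$$
So $p+h^2Q$ is a single block of rank $r$, which completes the proof of Theorem 1.

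For Theorem 2, consider the functions in $\mathcal F$ that vanish at the origin together with their gradient. On $[-1,1]^{2d}$ they form a bounded set in $C^2$. By [9], such a set has a uniform $\varepsilon$-net of cardinality at most $\exp(C_d\,\varepsilon^{-d})$, and the net can be chosen inside the set. Take $\mathcal D$ to be such a net with $\varepsilon=C_d'\,b^{-1/d}$. ∎

### A.4 Decomposition of one scale

From here on, constants depend only on $d$ and $s$.

**Lemma 2.** *Let $u$ be a real trigonometric polynomial of degree at most $m$ in each variable, with $\sup_{\mathbb R^{2d}}|u|\le\lambda$. If $r\le(4m)^d$, then*
$$u+C\lambda\,m^{2+d/2}r^{-1/2}\,Q\in\Sigma_r .$$

*Proof.* Let $n=(4m)^d$. Partition $\{1,\dots,n\}$ into $r$ sets $J$ of size at most $2n/r$. Let $\mathcal Z$ be the finite set of matrices of the form
$$Z_{ij}=\alpha_i\beta_{J,j}\quad(i\in J),\qquad\alpha_i,\beta_{J,j}\in\{\pm1\}.$$
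They have entries $\pm1$ and rank at most $r$.

Let $T$ be any real $n\times n$ matrix. We optimize over $\beta$, average over $\alpha$, and apply Khintchine's inequality and then Cauchy–Schwarz:
$$\max_{Z\in\mathcal Z}\langle T,Z\rangle\ge\sum_{J,j}\mathbb E\Big|\sum_{i\in J}\alpha_iT_{ij}\Big|\ge\frac1{\sqrt3}\sum_{J,j}\Big(\sum_{i\in J}T_{ij}^2\Big)^{1/2}\ge\sqrt{\frac r{6n}}\sum_{i,j}|T_{ij}|.$$
By separation, every matrix with entries in $[-\lambda,\lambda]$ is a convex combination of elements of $\lambda\sqrt{6n/r}\,\mathcal Z$.

Apply this to the matrix $(u(p_i,p_j))$. By (1), the same convex combination of the blocks (2) equals $u+8d\,9^dm^2\lambda\sqrt{6n/r}\,Q$. ∎

### A.5 Proof of Theorem 3 and Corollary 2

Put
$$\gamma=2+\frac d2-s,\qquad\sigma_\ell=\sum_{j=0}^\ell2^{j\gamma}\ \ge\ \max(1,2^{\ell\gamma}).$$
Note that $\mu\sqrt r=t\,r^{\gamma/d}$. We prove two statements, for suitable constants $c_1,C_1>0$ and $\mu_0\le1$, and for all integers $\ell\ge0$:

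- **(U)** If $\sigma_\ell\le c_1t$, then $E_r(f)\le C\,r^{-s/d}2^{-\ell s}$ for every $f\in\mathcal F_\mu^s$.
- **(L)** If $\sigma_\ell\ge C_1t$, then $E_r^1(f)\ge c\,r^{-s/d}2^{-\ell s}$ for some $f\in\mathcal F_\mu^s$.

**Step 1: proof of (U).** The hypothesis gives $r^{(s-2)/d}\ge t\ge1/c_1$, so $r\ge4^d$ if $c_1$ is small. Let $k_0\ge0$ be the largest integer with $(4\cdot2^{k_0})^d\le r$. Then $2^{k_0}\asymp r^{1/d}$.

Write $f=\sum_kf_k$ with $|f_k|\le2\cdot2^{-ks}$. By Bernstein's inequality, the Hessian of $\sum_{k>k_0}f_k$ has norm at most
$$Cr^{-(s-2)/d}=C\mu/t\le\mu/2,$$
again for small $c_1$. Hence
$$g_0=\sum_{k\le k_0}f_k-\frac\mu2Q=(f-\mu Q)+\Big(\frac\mu2Q-\sum_{k>k_0}f_k\Big)$$
is a saddle function. Its trigonometric part is a sum of at most $(2^{k_0+1}+1)^d\le r$ products, so $g_0$ is a block of rank $r$.

For $j\ge1$, Lemma 2 gives $f_{k_0+j}+\beta_jQ\in\Sigma_r$ with
$$\beta_j=C\,2^{(k_0+j)\gamma}r^{-1/2}\le C'\,2^{j\gamma}\mu/t.$$
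For small $c_1$, we therefore have $\sum_{j=1}^\ell\beta_j\le\mu/2$. Thus
$$\sum_{k\le k_0+\ell}f_k=g_0+\sum_{j=1}^\ell(f_{k_0+j}+\beta_jQ)+\Big(\frac\mu2-\sum_{j=1}^\ell\beta_j\Big)Q\in\Sigma_r.$$
The remaining tail is at most $C2^{-(k_0+\ell)s}$, which proves (U).

**Step 2: a separating functional.** Convolve the uniform distribution on $[-\pi/L,\pi/L]^d$ with a smooth probability distribution supported in $B_{1/16}$. Let $\chi$ be the density of the result with respect to $\nu$. Then $\chi\in C_c^\infty(U)$, and the functions $\mathrm e^{\mathrm iL\xi\cdot x}$, $\xi\in\mathbb Z^d$, are orthonormal in $L^2(\chi\,d\nu)$.

Fix $m,\ell\ge0$ and put $I=I_m\cup\dots\cup I_{m+\ell}$. For real continuous $u$ and $\xi,\xi'\in I$, define
$$M(u)_{\xi\xi'}=\iint u\;D\big[\chi(x)\mathrm e^{-\mathrm iL\xi\cdot x}\,\chi(y)\mathrm e^{\mathrm iL\xi'\cdot y}\big],$$
$$\Gamma(u)=\operatorname{Re}\sum_{\xi\in I}\epsilon_\xi M(u)_{\xi\xi}=\iint u\;D\Big[\chi(x)\chi(y)\sum_{k=m}^{m+\ell}R_k\Big].$$
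The bound on $R_k$ and Bernstein's inequality give
$$|\Gamma(u)|\le C\,2^{(m+\ell)(2+d/2)}\|u\|_1.\tag{11}$$

Since $0\notin I$, the map $M$ annihilates every function $u$ with constant $Du$. In particular it annihilates the marginal and bilinear terms of a block. For a block $g_l$ of rank $r$, the matrix $M(g_l)$ therefore has rank at most $r$. Bessel's inequality in $L^2(\chi\,d\nu\otimes\chi\,d\nu)$ gives
$$\|M(g_l)\|_F\le\|\chi\|_\infty\|Dg_l-c_l\|_{L^2(U\times U)}.$$
Also $|\Gamma(g_l)|$ is at most the trace norm of $M(g_l)$. Summing over $l$ with Lemma 1, we obtain
$$|\Gamma(g)|\le C\sqrt r\,\|g\|_1\qquad\text{for all }g\in\Sigma_r.\tag{12}$$

**Step 3: evaluation on the test functions.** Let $f=\lambda Q+aF_m$ with $\lambda,a>0$ and $F_m$ as in (4). We have $DQ=0$ and
$$D\cos\big(L\xi\cdot(x-y)\big)=L^2\xi_1^2\cos\big(L\xi\cdot(x-y)\big).$$
For frequencies with positive coordinates, these cosines are orthogonal for the weight $\chi(x)\chi(y)$, with squared norm $1/2$. Hence
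$$\Gamma(f)=\frac{aL^2}2\sum_{k=m}^{m+\ell}2^{-k(s+d/2)}\sum_{\xi\in I_k}\xi_1^2\ \ge\ \frac a2\,2^{m\gamma}\sigma_\ell.$$
Let $g\in\Sigma_r$ and $\delta=\|f-g\|_1$. Writing $\Gamma(f)=\Gamma(g)+\Gamma(f-g)$ and using (11) and (12),
$$\frac a2\,2^{m\gamma}\sigma_\ell\le C\sqrt r\,\|f\|_1+C\big(\sqrt r+2^{(m+\ell)(2+d/2)}\big)\delta.\tag{13}$$

**Step 4: proof of (L).** Take $\lambda=\mu$. Choose $a$ and $\mu_0$ so small that $f\in\mathcal F_\mu^s$ for all $m\ge0$ and $\mu\le\mu_0$.

For a constant $A\ge1$ to be fixed, let $m$ be the least integer with $2^{md/2}\ge A\sqrt r$. Then $2^m\asymp r^{1/d}$, with constants depending also on $A$. The first term on the right of (13) satisfies
$$C\sqrt r\,\|f\|_1\le C'\sqrt r\,\big(2^{-m(s-2)}+\mu\big)\le\Big(\frac{C'}A+C_At\Big)2^{m\gamma},$$
where $C'$ does not depend on $A$.

Fix $A$ with $C'/A\le a/8$, and put $C_1=8C_A/a$. If $\sigma_\ell\ge C_1t$, this term is at most half of the left side of (13). Since $\sqrt r\le2^{md/2}$ and $\sigma_\ell\ge2^{\ell\gamma}$, we conclude that
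$$\delta\ge c\,2^{(m+\ell)\gamma}\,2^{-(m+\ell)(2+d/2)}=c\,2^{-(m+\ell)s}.$$
This proves (L).

**Step 5: the three regimes.** If $t\le t_0:=1/C_1$, apply (L) with $\ell=0$. Now let $t\ge t_1$, where $t_1\ge1/c_1$.

- If $\gamma>0$, then $\sigma_\ell\asymp2^{\ell\gamma}$. The largest $\ell$ allowed in (U) and the least $\ell$ allowed in (L) both satisfy $2^\ell\asymp t^{1/\gamma}$. Both bounds are then of order $r^{-s/d}t^{-s/\gamma}=(\mu^2r)^{-s/(d+4-2s)}$.
- If $\gamma=0$, then $\sigma_\ell=\ell+1$ and $t=\mu\sqrt r$. Use $\ell=\lfloor c_1t\rfloor-1$ in (U) and $\ell=\lceil C_1t\rceil-1$ in (L).
- If $\gamma<0$, take $t_1=c_1^{-1}\sup_\ell\sigma_\ell<\infty$. Then (U) applies to every $\ell$, so $W=0$.

This proves Theorem 3.

**Step 6: one function for all ranks.** Let $\gamma\ge0$ and $f=Q+F_0$. A small multiple of $f$ lies in some $\mathcal F_\mu^s$ with $\mu\le\mu_0$, so Theorem 3 gives the upper bounds of Corollary 2.

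For the lower bounds, use (13) with $m=0$ and $a=\lambda=1$. Take the least $\ell$ with $\sigma_\ell\ge4C\sqrt r\,\|f\|_1$, which exists because $\sigma_\ell\to\infty$. Then
$$\sqrt r\le C'\sigma_\ell\le C''2^{\ell(2+d/2)},$$
so (13) gives $\delta\ge c\,2^{-\ell s}$. As $r\to\infty$, we have $2^\ell\asymp r^{1/(2\gamma)}$ if $\gamma>0$, and $\ell\asymp\sqrt r$ if $\gamma=0$. This proves Corollary 2. ∎
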